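# Structures within bumps in a next generation neural field model: Stable synchronised cores for arbitrarily slow synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne, Avitabile and Coombes found by simulation that their neural field supports bumps with an oscillating interior. We ask whether such structures survive when synapses are slow and the model formally becomes a firing rate model. We start from an even bump on the line that is stable in the rate model of identical neurons, has one nondegenerate peak and simple edges, and is net excitatory at its centre. For a large synaptic time $\tau$, this bump first loses stability when the heterogeneity $\Delta$ falls to $(\delta_*+o(1))\tau^{-4}$, with $\delta_*$ explicit. For each fixed $\delta\in(0,\delta_*)$ and all large $\tau$, we construct a nonlinearly stable time-periodic bump at $\Delta=\delta\tau^{-4}$. Its conductances are stationary up to $O(\tau^{-4})$, yet its firing rate oscillates with amplitude of order one in a core of width $\tau^{-2}$. This width has the smallest possible order among even periodic solutions whose conductances and their time derivatives stay bounded. We verify the hypotheses in a balanced two-synapse model at strong coupling, where the only homogeneous steady state is stable.

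## I. Introduction

Localised bumps of activity are a standard model of working memory, and are usually studied in firing rate fields [1]. A common justification is that slow synapses average out spike timing [2]. With fast synapses, bumps in spiking networks can partially synchronise and lose stability [3].

The Ott–Antonsen reduction [4] of $\theta$-neuron networks [5–7] allows synchrony to be studied within a field equation. Byrne, Avitabile and Coombes [8] derived such a field for second-order conductance-based synapses. Its most distinctive states are *structures within bumps*, in which the core of a bump oscillates. They were seen in simulations with $\tau=0.2$ and $\Delta=0.5$, and were linked to a collision of Turing and Hopf bifurcations of the homogeneous state.

In related models, Esnaola-Acebes *et al.* [9] computed the bands of oscillatory modes of a bump, and Schmidt and Avitabile [10] computed oscillons. The closest work is that of Laing and Omel'chenko [11], who derived a self-consistency equation for periodic solutions and proved that their essential spectrum is stable. They treated existence and the discrete spectrum numerically. Fields with delays are studied in [12]. We know of no earlier proof that a stable structure within a bump exists.

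Here we give such a proof, and show that these structures need neither fast synapses nor an unstable homogeneous state. They can be arbitrarily narrow and arbitrarily close to full synchrony. Firing frequencies vary across a bump, and this suppresses synchrony except near the peak, where the variation is quadratic. There, arbitrarily weak coupling of the right sign creates an eigenvalue, as it does for a one-dimensional Schrödinger operator [13].

The nonlinear core obeys a Kuramoto–Sakaguchi equation [14], whose stability is decided by a $2\times2$ determinant of a known type [15, 16]. We control this determinant at every amplitude with a convolution theorem of Ruscheweyh and Sheil-Small [17].

The model and results are stated in §II. The stationary bump is treated in §III and the oscillating bump in §IV, and §V discusses the scope of the results. The appendices contain the estimates and the example.

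## II. The Model

We use the model of [8] on $x\in\mathbb R$, with finitely many conductances that share one time scale:
$$
\partial_tz=-\tfrac i2(z-1)^2+\tfrac12(z+1)^2(i\eta_0-\Delta)+\sum_m g_m\left[\tfrac i2(z+1)^2v_m-\tfrac12(z^2-1)\right],
$$
$$
(1+\tau\partial_t)^2g_m=\kappa_m\,w_m\otimes r,\qquad r=\frac{1-|z|^2}{\pi|1+z|^2}.\tag{1}
$$
Here $|z|<1$ measures synchrony, $r$ is the firing rate, $v_m$ are reversal potentials, $\kappa_m>0$, and $\otimes$ is spatial convolution. The kernels $w_m(x)=\frac12\beta_me^{-\beta_m|x|}$ have unit mass. With $g=\sum_m g_m$ and $Q=i\frac{1-z}{1+z}-\frac g2$, we have $r=\operatorname{Im}Q/\pi$ and
$$
\partial_tQ=Q^2+I+i\Delta,\qquad I=\eta_0+\sum_m v_mg_m-\frac{g^2}4-\frac{\partial_tg}2.\tag{2}
$$

We call a solution *stable* if every solution starting near it, in the supremum norm of $(z,g_m,\partial_tg_m)$, converges exponentially to one of its translates in space and time.

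### A. Stationary bumps

Stationary states do not depend on $\tau$. They satisfy
$$
g_m=\kappa_mw_m\otimes F_\Delta(I),\qquad F_\Delta(I)=\pi^{-1}\operatorname{Re}\sqrt{I+i\Delta}.\tag{3}
$$
Let $\eta_0<0$, and let $(g_m^0)$ be an even bounded solution at $\Delta=0$, with input $I_0$. We make two assumptions.

**(H1)** For some $L>0$, $I_0$ is positive for $|x|<L$ and negative for $|x|>L$. Moreover $I_0'<0$ on $(0,L]$ and $I_0''(0)<0$.

**(H2)** On bounded continuous functions, the compact operator
$$
T_0\psi=\sum_m\kappa_m\left(v_m-\tfrac12g^0\right)w_m\otimes\left(F_0'(I_0)\psi\right)
$$
has no eigenvalue in $\{(1+s)^2:\operatorname{Re}s\ge0\}$ except an algebraically simple eigenvalue $1$.

The eigenfunction for this eigenvalue is $I_0'$. Thus (H2) says that the bump is spectrally stable in the rate model $(1+\tau\partial_t)^2g_m=\kappa_mw_m\otimes F_0(I)$, in which $\partial_tg$ is dropped from $I$. Define
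$$
\Omega=2\sqrt{I_0(0)},\qquad b=-\frac{I_0''(0)}\Omega,\qquad \Gamma=A-iB=\sum_m\kappa_mw_m(0)\left(v_m-\frac{g^0(0)}2-\frac{i\Omega}2\right),
$$
$$
\delta_*=\frac{\max(A,0)\,B}{4b\Omega^3},\qquad k=\frac{e^{i\pi/4}\,\Gamma}{2\Omega^2\sqrt b}.\tag{4}
$$
The angular firing frequency near the peak is $\Omega-bx^2+o(x^2)$. We always have $B>0$, and we call the centre *net excitatory* if $A>0$.

### B. Main results

**Theorem 1.** Assume (H1) and (H2). For some $\Delta_0>0$, the bump continues to even stationary solutions $(g_m^\Delta,I_\Delta)$, $0<\Delta\le\Delta_0$, on which $Q$ equals $q(x)=i\sqrt{I_\Delta(x)+i\Delta}$.

(a) Fix $\delta_1>\delta_*$. For all large $\tau$, the stationary bump is stable for every $\Delta\in[\delta_1\tau^{-4},\Delta_0]$.

(b) Suppose $A>0$, fix $\delta\in(0,\delta_*)$, and put $\Delta=\delta\tau^{-4}$. For all large $\tau$, the stationary bump has an eigenvalue with positive real part, and there is a stable, even, time-periodic solution. Its frequency $\omega$ tends to $\Omega$ as $\tau\to\infty$, and uniformly in $x$ and $t$,
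$$
g_m=g_m^\Delta+O(\tau^{-4}),\qquad Q=q(x)\,\frac{1-\zeta e^{i\omega t}}{1+\zeta e^{i\omega t}}+o(1).\tag{5}
$$
Here
$$
\zeta=\frac H{y+\sqrt{y^2+H^2}},\qquad y=p+ib(\tau^2x)^2,
$$
and $(p,H)$ is the unique solution of (13) with $\operatorname{Re}p=2\delta/\Omega$ and $H>0$.

(c) There is $c>0$ with the following property. Given $R_0<1$, if $\delta$ is small enough and then $\tau$ is large enough, the solution in (b) has $|z|>R_0$ at all times on an interval of length $c\tau^{-2}$ within $O(\tau^{-2})$ of the centre.

The hypotheses can be met in the balanced family used in [8].

**Theorem 2.** Take two conductances with $\beta_1=1$, $\beta_2=\frac12$, $v_1=-v_2>0$ and $\kappa_1=\kappa_2=\kappa$. For every sufficiently large $\kappa$ there are $\eta_0<0$ and a bump satisfying (H1), (H2) and $A>0$. For $\tau\ge1$ and small $\Delta>0$, the homogeneous steady state is unique and stable.

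The core in (5) has width of order $\sqrt\Delta$. This order cannot be reduced.

**Theorem 3.** Let $\tau\ge1$ and $0<\Delta\le1$. Every even time-periodic solution with $|g_m|+|\partial_tg_m|\le M$ for all $m$ satisfies
$$
\left|\log\frac{r(x,t)}{r(0,t)}\right|\le\frac{Cx^2}\Delta,
$$
where $C$ depends only on $M,\eta_0,\kappa_m,v_m,\beta_m$.

### C. Periodic input

**Lemma 1.** For $\Delta>0$ and real continuous periodic $I(t)$, the Riccati equation in (2) has exactly one periodic solution with $\operatorname{Im}Q>0$. It depends smoothly on $I$, and its time averages satisfy
$$
-2\langle\operatorname{Re}Q\rangle=\Delta\langle1/\operatorname{Im}Q\rangle.
$$
In the hyperbolic metric $|dQ|/\operatorname{Im}Q$, the solutions for two inputs of equal period are at distance at most $\|I-\tilde I\|_\infty/\Delta$.

*Proof.* As in [11], the period map is a Möbius map that sends the closed upper half-plane into the open one. It therefore has one fixed point there. Averaging
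$$
\partial_t\log\operatorname{Im}Q=2\operatorname{Re}Q+\Delta/\operatorname{Im}Q
$$
gives the identity. Hence the solution is linearly attracting and depends smoothly on $I$.

Its derivative $W$ in a direction $\psi$ solves $\dot W=2QW+\psi$. So $u=|W|/\operatorname{Im}Q$ satisfies $\dot u\le(|\psi|-\Delta u)/\operatorname{Im}Q$. At a maximum of $u$ this gives $u\le\|\psi\|_\infty/\Delta$. Integrate along the segment between the two inputs. ∎

*Proof of Theorem 3.* Since $I$ is bounded and $|Q+i|\ge1$,
$$
\partial_t\arg(Q+i)=\operatorname{Im}\left(Q-i+\frac{I+i\Delta-1}{Q+i}\right)\ge\pi r-C.
$$
The argument lies in $(0,\pi)$, so $\int_t^{t+1}r\le C$. The temporal convolutions of $r$ with the synaptic response $\tau^{-2}te^{-t/\tau}$ and with its derivative are therefore bounded. By (1), the first two spatial derivatives of $g_m$ and $\partial_tg_m$ are bounded. Evenness gives $|I(x,t)-I(0,t)|\le Cx^2$. Now apply Lemma 1, since hyperbolic distance dominates the change in $\log\operatorname{Im}Q$. ∎

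## III. Instability of the stationary bump

Write $\|u\|_*=\sup_x\int_x^{x+1}|u|$, so that $\|w_m\otimes u\|_{C^1}\le C\|u\|_*$. We have $|F_\Delta'(s)|\le|s|^{-1/2}$, and the zeros of $I_0$ are simple. Hence $F'_\Delta(I)$ depends continuously, in $\|\cdot\|_*$, on $\Delta\ge0$ and on $I$ in a $C^1$ neighbourhood of $I_0$.

By (H2), $1-T_0$ is invertible on even functions, so the implicit function theorem gives the stationary bumps of Theorem 1. They converge in $C^1$ as $\Delta\to0$. They also converge in $C^2$, because $g_m''=\beta_m^2(g_m-\kappa_mr)$. The corresponding operators $T_\Delta$ converge in norm and satisfy $T_\Delta I_\Delta'=I_\Delta'$. For small $\Delta_0$, (H2) then gives
$$
\left\|\left((1+s)^2-T_\Delta\right)^{-1}\right\|\le C/|s|\qquad(\operatorname{Re}s\ge0,\ s\ne0,\ \Delta\le\Delta_0).\tag{6}
$$

### A. The stability problem

Linearise about a solution that is stationary, or $2\pi$-periodic in $\theta=\omega t$. Seek perturbations equal to $e^{\lambda t}$ times a function of the same kind, and put $D=\lambda+\omega\partial_\theta$. A perturbation $\psi$ of $I$ changes $r$ by $\mathcal R\psi$, changes $g_m$ by $\mathcal G_m\psi$, and returns to $I$ as $\mathcal T\psi$, where
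$$
\mathcal R=\frac{(D-2Q)^{-1}-(D-2\bar Q)^{-1}}{2\pi i},\qquad \mathcal G_m=\kappa_m(1+\tau D)^{-2}w_m\otimes\mathcal R,
$$
$$
\mathcal T(\lambda)=\sum_m\left(v_m-\tfrac12g-\tfrac12D\right)\mathcal G_m.\tag{7}
$$
Let $X^\alpha=C_b^\alpha(\mathbb R;H^1(S^1))$, omitting the dependence on $\theta$ in the stationary case. Since $\mathcal T$ maps $X^0$ to $X^1$, the invertibility of $1-\mathcal T$ does not depend on $\alpha\in[0,1]$. Unmarked norms refer to the Hölder space $X^{1/2}$.

Without the terms $w_m\otimes r$, the linearised system is triangular and, by Lemma 1, exponentially stable. Eliminating all variables except $\psi$ thus expresses the resolvent of the linearisation, or of its period map, through $(1-\mathcal T(\lambda))^{-1}$ and operators holomorphic near $\operatorname{Re}\lambda\ge0$. We shall check the following condition.

**(S)** The inverse $(1-\mathcal T(\lambda))^{-1}$ exists for $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$, with $|\operatorname{Im}\lambda|\le\omega/2$ in the periodic case. At $0$ it has a simple pole, whose residue has rank one in the stationary case and rank two in the periodic case.

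Under (S), the translates of the solution account for all neutral directions, and the remaining spectrum is strictly stable. Stability then follows from the principle of linearised stability for a manifold of fixed points [18].

### B. The threshold

From now on,
$$
\epsilon=\tau^{-2},\qquad\delta=\Delta/\epsilon^2,\qquad\gamma=2\delta/\Omega,\qquad\xi=x/\epsilon,\qquad\omega_\Delta=2\sqrt{I_\Delta(0)}.
$$
Fix $x_0>0$ such that $2\sqrt{I_0}>\frac34\Omega$ on $|x|\le x_0$. On this interval $2q=2i\sqrt{I_\Delta}-\Delta/\sqrt{I_\Delta}+O(\Delta^2)$. For bounded $\delta$ and $\xi$, it follows that
$$
\epsilon^{-2}(i\omega_\Delta-2q)=\gamma+ib\xi^2+o(1).\tag{8}
$$

**Lemma 2.** Let $\operatorname{Re}\lambda\ge-c_0\Delta$, with $c_0>0$ small, and put $d=\min(1,|\lambda-i\omega_\Delta|)$. Then
$$
\left\|\frac1{q(\lambda-2q)}\right\|_*\le C\,\frac{\log(2+d/\Delta)}{\sqrt{d+\Delta}}.\tag{9}
$$

*Proof.* The function $q$ is bounded and $2\operatorname{Re}q\operatorname{Im}q=-\Delta$, so $\operatorname{Re}q\le-c\Delta$.

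For $0\le x\le x_0$, put $s^2=\omega_\Delta-2\sqrt{I_\Delta(x)}$. Then $ds\asymp dx$ and
$$
|\lambda-2q|\ge c\left(\Delta+\big||\lambda-i\omega_\Delta|-s^2\big|\right).
$$
Integration gives the stated bound.

For $x_0\le x\le L+c$, we have $dx/|q|\asymp|dq|$. Here $q$ traces an arc with monotone real and imaginary parts, whose length in a disc of radius $\rho$ is at most $4\rho$. This region therefore contributes $O(\log(1/\Delta))$, which is bounded by the right side of (9). For larger $x$ the integrand is bounded. ∎

*Proof of Theorem 1(a) and of the instability in (b).* In both cases $\log(1/\Delta)=O(\log\tau)$.

First let $|\lambda|\le\Omega/2$. Since $\mathcal R(0)=F_\Delta'(I_\Delta)$, Lemma 2 gives
$$
(1+\tau\lambda)^2\,\mathcal T(\lambda)=T_\Delta+O(|\lambda|\log\tau).
$$
With $s=\tau\lambda$, the error is $o(1)|s|$. By (6), $1-\mathcal T$ is invertible except at $\lambda=0$, where its inverse has a simple pole of rank one.

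Next let $|\lambda|\ge\Omega/2$ and, by symmetry, $\operatorname{Im}\lambda\ge0$. The synaptic factor in (7) is $O(\epsilon)$, so
$$
\|\mathcal T\|\le C\delta^{-1/2}(1+d/\Delta)^{-1/3}.
$$
It remains to consider bounded $\delta$ and bounded $\mu=(\lambda-i\omega_\Delta)/\epsilon^2$. Substitute $x=\epsilon\xi$ in the convolution. By (8) and dominated convergence, $\mathcal T\psi$ converges in $X^0$ to $\psi(0)$ times a fixed function, uniformly for $\|\psi\|\le1$. Since $\mathcal T\psi$ is bounded in $X^1$, the convergence also holds in $X^{1/2}$. The nonzero eigenvalue of this rank-one limit is
$$
-\frac\Gamma{2\pi i\Omega^2}\int_{\mathbb R}\frac{d\xi}{\mu+\gamma+ib\xi^2}=\frac k{\sqrt{\mu+\gamma}}.\tag{10}
$$
For $\operatorname{Re}\mu\ge0$, this equals $1$ precisely when $|\arg k|<\pi/4$ and $\mu=k^2-\gamma$. The first condition is $A>0$, and then $\operatorname{Re}(k^2-\gamma)=2(\delta_*-\delta)/\Omega$.

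Thus (S) holds for $\delta\ge\delta_1$. For $\delta<\delta_*$, Hurwitz's theorem applied to the nearby simple eigenvalue of $\mathcal T$ gives a root with $\operatorname{Re}\lambda>0$. ∎

## IV. Structures within bumps

Throughout this section $A>0$ and $0<\delta<\delta_*$.

### A. The core equation

For $\operatorname{Re}y>0$ and $H\ge0$, let $S=\sqrt{y^2+H^2}$, with $\operatorname{Re}S>0$, and let $\zeta=H/(y+S)$. For $H>0$,
$$
2y=H(\zeta^{-1}-\zeta),\qquad2S=H(\zeta^{-1}+\zeta),\qquad\operatorname{Re}\zeta>0,\qquad|\zeta|<1.\tag{11}
$$
If $u(y)$ is holomorphic and $O(1/|y|)$ on $\operatorname{Re}y\ge\operatorname{Re}p$, a rotation of the contour gives
$$
\frac{i\Gamma}{\pi\Omega^2}\int_{\mathbb R}u(p+ib\xi^2)\,d\xi=k\,\mathcal J[u],\qquad\mathcal J[u]:=\frac2\pi\int_0^\infty u(p+s)\frac{ds}{\sqrt s}.\tag{12}
$$
The core will be determined by
$$
k\Psi(p,H)=1,\qquad\Psi=\mathcal J\left[\frac1{y+S}\right],\tag{13}
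$$
and its stability by
$$
Y_n(\mu)=\frac k2\,\mathcal J\left[\frac{\zeta^n}{\mu+S}\right],\qquad n=0,1,2.
$$
Both questions rest on the following inequality, proved in Appendix B.

**Lemma 3.** If $H>0$, $\operatorname{Re}p>0$ and $\operatorname{Re}\mu\ge0$, then $Y_1(\mu)\ne0$ and $\operatorname{Re}\big(Y_2(\mu)/Y_1(\mu)\big)>0$.

Differentiation gives
$$
k\partial_p\Psi=-2Y_1(0)/H,\qquad k\partial_H\Psi=-2Y_2(0)/H,\tag{14}
$$
while $\Psi(p,0)=p^{-1/2}$. So the solutions of (13) with $H\ge0$ locally form graphs $p(H)$, along which $\operatorname{Re}p$ strictly decreases. They also form a bounded set, since $|y+S|\ge\max(|y|,H)$ implies $|\Psi|\le C(|p|+H)^{-1/2}$.

Every solution can therefore be continued back to $(p,H)=(k^2,0)$. The branch starting there continues until $\operatorname{Re}p\to0$. Hence there is exactly one solution with $H>0$ for each $\gamma=\operatorname{Re}p\in(0,\operatorname{Re}k^2)$, that is, for each $\delta\in(0,\delta_*)$.

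As $\delta\downarrow0$, $H$ increases to a finite limit $H_0>0$. Let $i\varpi$ be any limit point of $p$. By (12) and dominated convergence,
$$
H_0=\frac{i\Gamma}{\pi\Omega^2}\int_{\mathbb R}\zeta\big(i\varpi+ib\xi^2\big)\,d\xi.
$$
If $\varpi\ge H_0$, the integrand is imaginary. This would make $\Gamma$ real, contradicting $B>0$. So the set $|\varpi+b\xi^2|\le H_0$, on which $|\zeta|=1$, contains an interval. Its length is bounded below over the compact set of limit points.

For bounded $\xi$, (5) expresses $z$, up to $o(1)$, as a fixed automorphism of the unit disc applied to $\zeta e^{i\omega t}$. Part (c) of Theorem 1 therefore follows from part (b).

### B. Existence

Fix $\delta$. Following the self-consistency approach of [11], we take the input as the unknown:
$$
I=I_\Delta+\epsilon^2\phi(x,\theta),\qquad\omega=\omega_\Delta+\epsilon^2\varpi.
$$
Lemma 1 determines $Q$. Equation (1) then gives $g_m=g_m^\Delta+\epsilon^2h_m$, where
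$$
h_m=\frac{\kappa_m}{\pi\epsilon^2}(1+\tau\omega\partial_\theta)^{-2}\,w_m\otimes\operatorname{Im}(Q-q).
$$
We obtain a solution of the model exactly when
$$
\phi=\mathcal N(\phi):=\sum_m\left(v_m-\tfrac12g^\Delta-\tfrac12\omega\partial_\theta\right)h_m-\frac{\epsilon^2}4\Big(\sum_mh_m\Big)^2.\tag{15}
$$
The derivatives of $h_m$ and $\mathcal N$ with respect to $\phi$ are $\mathcal G_m(0)$ and $\mathcal T(0)$.

Write $\phi_n(x)$ for Fourier coefficients in $\theta$, $\Pi$ for the mean over $\theta$, and $\Pi'=1-\Pi$. Put $Y_n^*(\mu)=\overline{Y_n(\bar\mu)}$. For a fixed $M$, call $(\phi,\varpi)$ *admissible* if $\phi$ is real and even in $x$, $\|\phi\|+|\varpi|\le M$, and $H:=2i\phi_1(0)/\Omega$ is real and nonnegative. For such data put
$$
p=\gamma+i\varpi-2i\phi_0(0)/\Omega.
$$
The next lemma is proved in Appendix A.

**Lemma 4.** The following hold uniformly for admissible data as $\tau\to\infty$.

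(i) Formula (5) holds with these $p$ and $H$. There is a continuous function $\mathcal N_\infty(p,H)$, independent of $M$, such that
$$
\Pi\mathcal N=T_0\phi_0+o(1),\qquad\Pi'\mathcal N=\mathcal N_\infty+o(1),\qquad\frac{2i}\Omega(\mathcal N_\infty)_1(0)=kH\Psi(p,H).
$$

(ii) Let $\lambda=\epsilon^2\mu$ satisfy $\operatorname{Re}\lambda\ge-c_0\Delta$ and $|\operatorname{Im}\lambda|\le\omega/2$, with $c_0>0$ small. Then $\mathcal T:X^0\to X^1$ is uniformly bounded, and uniformly in $\lambda$,
$$
\Pi\mathcal T=(1+\tau\lambda)^{-2}T_0\Pi+o(1),\qquad\|\Pi'\mathcal T\|\le C(1+|\mu|)^{-1/3}+o(1).
$$
For bounded $\mu$, we have $\Pi'\mathcal T=\mathcal K(\mu)+o(1)$. The function $\mathcal K\psi$ depends only on $\psi_0(0)$ and $\psi_{\pm1}(0)$, and at $x=0$,
$$
(\mathcal K\psi)_1=Y_0\psi_1+2Y_1\psi_0+Y_2\psi_{-1},\qquad(\mathcal K\psi)_{-1}=Y_0^*\psi_{-1}+2Y_1^*\psi_0+Y_2^*\psi_1.
$$

(iii) If, in addition, $\tau\lambda\to0$ and $\psi$ is odd in $x$, then
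$$
\|(\mathcal T(\lambda)-\mathcal T(0)+2\tau\lambda T_0\Pi)\psi\|_{X^0}\le o(1)\,\tau|\lambda|\,\|\psi\|_{X^1}.
$$

Let $(p_*,H_*)$ solve (13) with $\operatorname{Re}p_*=\gamma$, and let $(\varpi,H)$ range over a small closed disc centred at $(\operatorname{Im}p_*,H_*)$. Define the projection
$$
\Pi^\perp u=\Pi'u-u_1(0)e^{i\theta}-u_{-1}(0)e^{-i\theta},
$$
and write $\phi=\phi_0+\Omega H\sin\theta+\phi^\perp$, with $\phi^\perp=\Pi^\perp\phi$. Equation (15) becomes
$$
\phi_0=(1-T_0)^{-1}(\Pi\mathcal N-T_0\phi_0),\qquad\phi^\perp=\Pi^\perp\mathcal N,\qquad H=\frac{2i}\Omega\mathcal N_1(0).\tag{16}
$$

When $\|\phi_0\|\le1$, the pair $(p,H)$ stays in a compact set. Choose $M'$ larger than the maximum of $\|\Pi^\perp\mathcal N_\infty\|$ there, and then choose $M$ accordingly. By Lemma 4(i), the first two equations of (16) define, for large $\tau$, a map of the set $\{\|\phi_0\|\le1,\ \|\phi^\perp\|\le M'\}$ into itself.

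Since $\mathcal K\Pi^\perp=0$, every block of the derivative of this map is $o(1)$, except for the bounded derivative of the second component with respect to $\phi_0$. The map is thus a contraction in the norm $C\|\phi_0\|+\|\phi^\perp\|$, for a large fixed $C$. Its fixed point depends continuously on $(\varpi,H)$ and has $\phi_0=o(1)$.

The last equation of (16) now reads
$$
k\Psi(\gamma+i\varpi,H)=1+o(1),
$$
uniformly on the disc. By (14) and Lemma 3, $\partial_H\Psi/\partial_\varpi\Psi=-iY_2(0)/Y_1(0)$ is not real. The centre of the disc is therefore a nondegenerate root of the limiting equation. Brouwer degree gives exact roots converging to it, which proves existence and (5).

### C. Stability

The operator $\mathcal T$ preserves parity in $x$, so we check (S) in each class.

*Even perturbations.* By (H2), $1-(1+\tau\lambda)^{-2}T_0$ has a uniformly bounded inverse. Lemma 4(ii) then shows that $1-\mathcal T$ is invertible when $|\mu|$ exceeds a fixed constant.

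For bounded $\mu$, eliminate $\psi_0$ and $\Pi^\perp\psi$. This leaves a $2\times2$ system for $\psi_{\pm1}(0)$. Its determinant is holomorphic and converges locally uniformly, in a neighbourhood of $\operatorname{Re}\mu\ge0$, to
$$
\mathcal E(\mu)=(1-Y_0)(1-Y_0^*)-Y_2Y_2^*.
$$
By (11), $\zeta(\mu+S)=\mu\zeta+\frac H2(1+\zeta^2)$. Combining this with $H=k\mathcal J[\zeta]$ gives $1-Y_0=Y_2+2\mu Y_1/H$. Hence
$$
\mathcal E(\mu)=\frac{2\mu}H\,Y_1Y_1^*\left[\frac{Y_2}{Y_1}+\frac{Y_2^*}{Y_1^*}+\frac{2\mu}H\right].\tag{17}
$$
By Lemma 3, the only zero with $\operatorname{Re}\mu\ge0$ is a simple zero at $0$. By Hurwitz's theorem, the exact determinant has one simple zero near $0$ and no others in the region considered. That zero is exactly $0$, because $\partial_\theta\phi\ne0$ lies in the kernel of $1-\mathcal T(0)$.

*Odd perturbations.* Here $\mathcal K=0$, so $\mathcal T=(1+\tau\lambda)^{-2}T_0\Pi+o(1)$ uniformly in $\lambda$. By (H2), $1-\mathcal T$ is invertible unless $\tau\lambda=o(1)$. In that case the spectrum of $\mathcal T(\lambda)$ near $1$ consists of one simple eigenvalue. At $\lambda=0$ this eigenvalue is $1$, with eigenfunction $\partial_xI$.

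Let $\ell$ be the corresponding left eigenvector, of norm one. Since $\ell=\ell\,\mathcal T(0)$, we have $|\ell u|\le C\|u\|_{X^0}$. Suppose that $\mathcal T(\lambda)\psi=\psi$ and $\|\psi\|=1$. Then $\psi$ is bounded in $X^1$. Convergence of the spectral projections gives $|\ell T_0\Pi\psi|\ge c>0$. By Lemma 4(iii),
$$
0=\ell(\mathcal T(\lambda)-\mathcal T(0))\psi=-2\tau\lambda\,\big(\ell T_0\Pi\psi+o(1)\big).
$$
So $\lambda=0$. The same estimate gives $\ell\,\mathcal T'(0)\psi\ne0$, so the pole there is simple.

Each parity class contributes a residue of rank one. This proves (S) and completes the proof of Theorem 1. ∎

## V. Discussion

Under (H1) and (H2), the rate model predicts the stability of a bump correctly for large $\tau$, down to a heterogeneity of order $\tau^{-4}$. If the centre is net excitatory, the prediction fails below $\delta_*\tau^{-4}$, and a stable synchronised core exists. The core leaves the conductances and the time-averaged firing rate unchanged to leading order. Its growth is driven by the factor $B$ in (4), which comes from the term $\partial_tg$ in (2) and hence from the conductance-based coupling of [8].

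The results are asymptotic: we fix $\delta>0$ before letting $\tau$ grow, and we do not estimate how large $\tau$ must be. They concern a single bump of the mean field equations, and do not cover finite networks or the spatially periodic patterns simulated in [8]. A natural next step is to treat an array of bumps, whose cores share a frequency and so should interact at leading order.

## Appendix A: Proof of Lemma 4

Functions of $\theta$ are measured in the algebra $H^1(S^1)$, including inside $\|\cdot\|_*$. Constants may depend on $\delta$ and $M$.

### 1. The periodic solution at one position

We have $\omega\partial_\theta Q=Q^2-q^2+\epsilon^2\phi$. By Lemma 1, $Q$ stays within bounded hyperbolic distance of $q$. Put $\chi=-2\Pi Q$. We claim that
$$
\chi=-2q+O(\epsilon^2/|q|),\qquad\Pi'Q=-\frac{2qae^{i\theta}}{1+ae^{i\theta}}+O(\epsilon^2),\tag{A1}
$$
$$
2Q=-\chi+\omega\,\partial_\theta P/P,\qquad P=(1+ae^{i\theta})^{-2}+O(\epsilon^2).\tag{A2}
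$$
Here $P$ is periodic, and $a(x)$ vanishes for $|x|>x_0$ and satisfies $|a|\le\min\{\rho,C/(1+\xi^2)\}$ for some $\rho<1$.

For $|x|>x_0$, split the equation into
$$
(\Pi Q)^2=q^2-\epsilon^2\phi_0-\Pi[(\Pi'Q)^2],\qquad(\omega\partial_\theta+\chi)\Pi'Q=\Pi'[\epsilon^2\phi+(\Pi'Q)^2].
$$
Suppose that $\|\Pi'Q\|_{H^1}\le\epsilon$. Both $\Pi Q$ and $q$ lie in the second quadrant, and $|q|\ge\sqrt\Delta$. The first equation therefore gives $\Pi Q-q=O(\epsilon^2/|q|)=O(\epsilon)$. Hence $|in\omega+\chi|\ge c$ for $n\ne0$, and the second equation gives $\Pi'Q=O(\epsilon^2)$. Continuity along $s\phi$, $0\le s\le1$, removes the supposition. Integrating $\Pi'Q$ gives (A2).

For $|x|\le x_0$, put $Z=(q-Q)/(q+Q)$. Since $\arg q=\pi/2+O(\Delta)$, we have $|Z|\le\rho<1$. Moreover,
$$
\omega\partial_\theta Z=2qZ-\frac{\epsilon^2\phi(1+Z)^2}{2q}.\tag{A3}
$$
Thus $Z$ is bounded in $H^1$. As $|in\omega-2q|\ge c$ for $n\ne1$, we get $Z=ae^{i\theta}+O(\epsilon^2)$, where
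$$
(i\omega-2q)a=-\frac{\epsilon^2}{2q}\left(\phi_1+2\phi_0a+\phi_{-1}a^2+O(\epsilon^2)\right).\tag{A4}
$$
The bound on $a$ follows from $|i\omega-2q|\ge c\epsilon^2(1+\xi^2)$. Equation (A3) also gives
$$
2Q=\omega\partial_\theta\log(1+Z)^{-2}+2q-\epsilon^2\phi(1+Z)/q.\tag{A5}
$$
These relations prove (A1) and (A2).

Now let $\xi$ be bounded and put $y=p+ib\xi^2$. By (8), equation (A4) becomes
$$
o(1)=Ha^2+2ya-H=(a-\zeta)(Ha+y+S).
$$
The last factor has modulus at least $(1-\rho)\gamma$. Using also the mean of (A5), we obtain
$$
a=\zeta+o(1),\qquad\epsilon^{-2}(\chi+i\omega)=y+H\zeta+o(1)=S+o(1).\tag{A6}
$$
With (A1) and the decay of $a$ and $\zeta$, this proves the formula for $Q$ in (5).

Finally, Lemma 1 gives $\operatorname{Re}\chi\asymp\Delta/\operatorname{Im}q=2|\operatorname{Re}q|$, and (A1) gives $|\chi+2q|\le C|\operatorname{Re}q|$. Therefore
$$
|\lambda+\chi|\asymp|\lambda-2q|\qquad(\operatorname{Re}\lambda\ge-c_0\Delta).\tag{A7}
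$$

### 2. Linear response

By (A2),
$$
(D-2Q)^{-1}\psi=P\sum_n\frac{(\psi/P)_n\,e^{in\theta}}{\lambda+in\omega+\chi}.\tag{A8}
$$
The other half of $\mathcal R$ is treated by conjugation. Let $\|\psi\|_{X^0}\le1$. By (A7) and Lemma 2, the terms of (A8) have the following sizes in $\|\cdot\|_*$:

- The terms $n\ne0,1$ have denominators bounded below, and their sum is $O(1)$.
- The term $n=0$ is $O(\log\tau)$.
- The term $n=1$ is at most $C\epsilon^{-1}(1+|\mu|)^{-1/3}+C\log\tau$.

Taking the mean multiplies the $n$th coefficient by $P_{-n}$. By (A2),
$$
P_{-1}=O(\epsilon^2),\qquad P-1=O(|a|+\epsilon^2).
$$
Also $\|a\|_*=O(\epsilon)$, and the denominator for $n=0$ is bounded below wherever $a\ne0$. The mean of (A8) is therefore $\psi_0/(\lambda+\chi)+O(\epsilon)$ in $\|\cdot\|_*$. Since $\chi+2q=O(\epsilon)$, Lemma 2 gives
$$
\|\Pi\mathcal R\psi-F'_\Delta(I_\Delta)\psi_0\|_*\le C(\epsilon+|\lambda|)\log\tau.\tag{A9}
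$$

The multipliers $(1+\tau D)^{-2}$ and $D(1+\tau D)^{-2}$ are $O(\epsilon)$ on nonzero harmonics. On the mean they are $O\big((1+|\lambda|)/|1+\tau\lambda|^2\big)$, which reduces the error in (A9) to $O(\tau^{-1}\log\tau)$. Hence $\mathcal G_m$ and $D\mathcal G_m$ are uniformly bounded from $X^0$ to $X^1$.

Integrating $\mathcal G_m(0)\phi$ along $s\phi$ shows that $h_m$ and $\partial_\theta h_m$ are bounded in $X^1$. In particular $g_m=g_m^\Delta+O(\epsilon^2)$. The boundedness of $\mathcal T$ and the two uniform estimates in (ii) now follow from (7).

### 3. The limit in the core

For bounded $\mu$, only the term $n=1$ on $|x|\le x_0$, and its counterpart in the other half of $\mathcal R$, contribute to the limit of $\Pi'\mathcal T$. Multiplied by $\epsilon^2$, this term is bounded by $C/(1+\xi^2)$. By (A6), uniformly for $\|\psi\|\le1$ and bounded $\xi$, it converges to
$$
\frac{e^{i\theta}}{(1+\zeta e^{i\theta})^2}\cdot\frac{\psi_1(0)+2\zeta\psi_0(0)+\zeta^2\psi_{-1}(0)}{\mu+S}.\tag{A10}
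$$
The synaptic factor in (7), divided by $\epsilon$, converges uniformly over harmonics $n\ne0$ to
$$
-\kappa_m\left(v_m-\tfrac12g^0-\tfrac12in\Omega\right)/(n\Omega)^2.
$$
Since $dx=\epsilon\,d\xi$, dominated convergence gives the limit $\mathcal K$ in $X^0$. The $X^1$ bound upgrades this to convergence in $X^{1/2}$.

Expression (A10) contains only positive harmonics, and its counterpart only negative ones. Taking harmonics $\pm1$ at $x=0$ and using (12) completes (ii).

For (i), integrating $\Pi\mathcal T(0)\phi$ along $s\phi$ gives $\Pi\mathcal N=T_0\phi_0+o(1)$. For $\Pi'\mathcal N$, apply the preceding dominated convergence argument to the formula for $\Pi'Q$ in (A1). Its remainder contributes $O(\epsilon)$, so the limit depends only on $(p,H)$, and does so continuously. The first harmonic of $r$ tends to $-\Omega\zeta/(2\pi)$, which gives
$$
(\mathcal N_\infty)_1(0)=\frac\Gamma{2\pi\Omega}\int_{\mathbb R}\zeta\,d\xi.
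$$
By (12), this is the stated formula.

### 4. Odd perturbations

Let $\psi$ be odd with $\|\psi\|_{X^1}\le1$, and let $\tau\lambda\to0$. First change $\lambda$ in the synaptic factors only. By (A9), the mean of $\mathcal R(0)\psi$ contributes $-2\tau\lambda(T_0\psi_0+o(1))$. The other harmonics have size $O(1/\epsilon)$ and their multipliers change by $O(\epsilon|\lambda|)$, so they contribute $O(|\lambda|)$.

Now change $\lambda$ in (A8). By (A7) and Lemma 2, the change is $O(|\lambda|\log\tau)$ in $\|\cdot\|_*$, except for the term $n=1$ on $|x|\le x_0$. The change $u$ in that term is odd and satisfies
$$
\|u(x)\|_{H^1}\le\frac{C|\lambda|\,|x|}{(\epsilon^2+x^2)\,|\lambda+i\omega-2q|}.
$$
By Lemma 2,
$$
\int\|u\|_{H^1}\,dx\le C|\lambda|\epsilon^{-2},\qquad\int|x|\,\|u\|_{H^1}\,dx\le C|\lambda|\epsilon^{-1}.
$$
The mean of $u$ carries the extra factor $P_{-1}=O(\epsilon^2)$, so it contributes $O(|\lambda|)$. Since $u$ is odd and $w_m$ is Lipschitz, $\|w_m\otimes u\|_{X^0}\le C|\lambda|\epsilon^{-1}$. The nonzero harmonics gain a factor $\epsilon$ from the synapses, so they too contribute $O(|\lambda|)$. This proves (iii). ∎

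## Appendix B: Proof of Lemma 3

We use the following theorem of Ruscheweyh and Sheil-Small [17], in which $*$ is the coefficientwise product of power series.

*Let $\varphi$ be convex univalent and $G$ starlike univalent in the unit disc, with $\varphi(0)=G(0)=0$. If $\Phi$ is holomorphic with positive real part, then $\varphi*G$ has no zeros in the punctured disc, and $(\varphi*(G\Phi))/(\varphi*G)$ has positive real part.*

By scaling, assume $H=1$.

**Step 1.** Let $\Phi(y)$ be holomorphic with positive real part on $\operatorname{Re}y>0$, and bounded on every half-strip $\{\operatorname{Re}y\ge c,\ |\operatorname{Im}y|\le1/c\}$. We show that
$$
\mathcal J[\zeta^n\Phi]\ne0\qquad(n=1,2,\ \operatorname{Re}p>0).\tag{B1}
$$
For $N>0$ and $|u|<1$, put $y=N(1-u)$ and $G(u)=u\,\zeta(y)^n$. Since $\zeta'/\zeta=-1/S$,
$$
\frac{uG'}G=1+\frac{nNu}S=1+\frac n\pi\int_0^\pi\frac{Nu\,d\vartheta}{N-i\cos\vartheta-Nu}.
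$$
The integrand has the form $\tilde u/(1-\tilde u)$ with $|\tilde u|<1$, so its real part exceeds $-\frac12$. Hence $G$ is starlike.

The function $\varphi(u)=(1-u)^{-1/2}-1$ is convex, because $\operatorname{Re}(1+u\varphi''/\varphi')>\frac14$. If $U(0)=0$, then
$$
(\varphi*U)(u)=\frac1\pi\int_0^1\frac{U(tu)\,dt}{\sqrt{t(1-t)}}.
$$
Put $u=1-p/N$, which lies in the punctured disc for large $N$. The theorem shows that
$$
\sqrt N\,\big(\varphi*(G\Phi)\big)(u)=\frac u\pi\int_0^N\sqrt{1-s/N}\;(\zeta^n\Phi)(p+su)\,\frac{ds}{\sqrt s}\ne0.
$$
As $N\to\infty$, this converges to $\frac12\mathcal J[\zeta^n\Phi]$, locally uniformly in $p$. The limit has positive real part for real $p$, so Hurwitz's theorem gives (B1).

**Step 2.** Fix real $(c_1,c_2)\ne(0,0)$, and put $W(\mu)=c_1Y_2+ic_2Y_1$. For imaginary $\mu$, there is $\alpha>0$ such that
$$
2\zeta(\mu+S)=1+2\mu\zeta+\zeta^2=(\zeta+i\alpha)(\zeta-i/\alpha).
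$$
Partial fractions give $W=k\mathcal J[U]$, where
$$
U=\frac{t_1\zeta^2}{\zeta+i\alpha}+\frac{t_2\zeta^2}{\zeta-i/\alpha}
$$
for some real $(t_1,t_2)\ne(0,0)$. If $t_1t_2\ge0$, the real part of $U/\zeta^2$ has a fixed strict sign. If $t_1t_2<0$, the imaginary part of
$$
\frac U\zeta=t_1+t_2-i\left[\frac{t_1\alpha}{\zeta+i\alpha}-\frac{t_2/\alpha}{\zeta-i/\alpha}\right]
$$
has a fixed strict sign. In both cases (B1) gives $W(\mu)\ne0$.

**Step 3.** As $\mu\to\infty$ in the closed right half-plane, dominated convergence gives
$$
\mu W\to\tfrac k2\mathcal J[\zeta(c_1\zeta+ic_2)],
$$
locally uniformly in $p$. This limit is nonzero by (B1). By Step 2 and the argument principle, the number of zeros of $W$ in $\operatorname{Re}\mu>0$ is independent of $p$.

For real $p$, both $\zeta$ and $S$ are positive on the path of integration. The arguments of $Y_1/k$ and $Y_2/k$ then lie together in $[0,\pi/2)$ or in $(-\pi/2,0]$. So $\operatorname{Re}(Y_2/Y_1)>0$, and $W$ has no zeros.

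Thus $W$ never vanishes, for any $p$ and any $(c_1,c_2)$. This means that $Y_1\ne0$ and $Y_2/Y_1\notin i\mathbb R$. By continuity from real $p$, the real part of $Y_2/Y_1$ is positive. ∎

## Appendix C: Proof of Theorem 2

By rescaling time, take $v_1=-v_2=1$. Write $\kappa=\varrho^{-3/2}$ with $\varrho$ small. In this appendix $\xi=x/\varrho$.

**Existence.** Seek $I_0=\varrho U(\xi)$, and put $f=F_0(U)$. Then
$$
g_m=\int w_m(\varrho(\xi-\xi'))f(\xi')\,d\xi'.
$$
We prescribe the mass and introduce an unknown $e$ through
$$
\int f\,d\xi=\mathcal M:=\tfrac89+\varrho\,m_1,\qquad\eta_0=-\tfrac14\mathcal M+\tfrac9{64}\mathcal M^2+\varrho e,
$$
where $m_1$ will be chosen below. On bounded intervals of $\xi$,
$$
g_1-g_2=\tfrac14\mathcal M-\tfrac38\varrho\,|\xi|\otimes f+O(\varrho^2),\qquad g=\tfrac34\mathcal M-\tfrac58\varrho\,|\xi|\otimes f+O(\varrho^2).
$$
So (3) becomes the regular perturbation problem
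$$
U=e-\tfrac16|\xi|\otimes F_0(U)+O(\varrho),\qquad\int F_0(U)\,d\xi=\tfrac89+\varrho\,m_1.\tag{C1}
$$

At $\varrho=0$, this gives $U''=-\frac13F_0(U)$. By scaling, there is an even concave solution $U_0$ of mass $8/9$. It is positive exactly on an interval $(-\xi_e,\xi_e)$, and $U_0'(\xi_e)=-4/27$.

Fix $\xi_1>\xi_e$, and pose (C1) for even $U\in C^1[-\xi_1,\xi_1]$ and $e\in\mathbb R$. The linearisation at $\varrho=0$ is Fredholm of index zero. A function in its kernel satisfies
$$
\psi''=-\tfrac13F_0'(U_0)\psi,\qquad\psi'(\xi_e)=0.
$$
It is therefore a multiple of the odd function $U_0'$, and so vanishes. The implicit function theorem gives a solution for small $\varrho$. It converges to $U_0$ in $C^2$, since $U''=-\frac13F_0(U)+O(\varrho)$.

We must check that $I_0<0$ for $x\ge\varrho\xi_1$. There $g_1\propto e^{-x}$ and $g_2\propto e^{-x/2}$, so $j=(g_1-g_2)/g$ decreases. Also
$$
I_0=\eta_0+gj-g^2/4\le\eta_0+\max(j,0)^2.
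$$
At $x=\varrho\xi_1$, both $j$ and $g/2$ equal $\frac13+O(\varrho)$. Hence $\eta_0+j^2=\varrho U(\xi_1)+O(\varrho^2)<0$ at that point. This proves (H1), with $\eta_0\to-1/9$.

**Spectrum.** The nonzero spectrum of $T_0$ is that of its restriction to $|\xi|\le\xi_1$. This restriction converges in norm to the integral operator with measure $d\nu=F_0'(U_0)\,d\xi'$ and kernel
$$
\sigma+\tfrac{45}{32}\big(U_0(0)-U_0(\xi)\big)-\tfrac16|\xi-\xi'|.\tag{C2}
$$
Here $\sigma$ equals $-\frac9{32}m_1$ plus a constant. Evaluating the kernel at $\xi=\xi'=0$ gives $A=\kappa\varrho(\sigma+o(1))$. Choose $m_1$ so that
$$
\sigma=\tfrac16\xi_e-\tfrac{45}{32}U_0(0).
$$

The differential equation for $U_0$ gives
$$
U_0'(\xi_e)^2=\tfrac43U_0(0)|U_0''(0)|,\qquad\xi_e^2\ge2U_0(0)/|U_0''(0)|.
$$
Thus $\frac4{27}\xi_e\ge\sqrt{8/3}\,U_0(0)>\frac54U_0(0)$. This is equivalent to $\sigma>0$, so $A>0$.

On even functions on $[-\xi_e,\xi_e]$, (C2) acts as
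$$
\psi\mapsto G\psi-\tfrac{45}{32}U_0\int\psi\,d\nu,
$$
where $G$ has kernel $\frac16(\xi_e-\max(|\xi|,|\xi'|))$. This Dirichlet Green's operator is positive and self-adjoint in $L^2(\nu)$. Since $F_0(U)=2UF_0'(U)$, we have $GU_0=\frac12U_0$. The eigenfunction is positive, so the spectrum of $G$ lies in $[0,\frac12]$. The rank-one term only moves the eigenvalue $\frac12$, to $\frac12-\frac{45}{32}\cdot\frac49=-\frac18$.

On odd functions, (C2) acts through the kernel $\frac13\min(\xi,\xi')$ on $(0,\xi_e)$. This operator is also positive and self-adjoint. It has the positive eigenfunction $-U_0'$, with eigenvalue $1$. So $1$ is simple and the other eigenvalues lie in $[0,1)$.

For small $\varrho$, the simple eigenvalue near $1$ is exactly $1$ by translation invariance. The rest of the spectrum stays near a compact subset of $(-\infty,1)$. This proves (H2).

**Homogeneous state.** A homogeneous steady state solves $r=F_\Delta(\eta_0-\kappa^2r^2)$. The right side decreases in $r$, so the solution is unique. It has $I\le\eta_0<0$, hence $r=O(\Delta)$ and $\operatorname{Re}q\le-c$. For $\operatorname{Re}\lambda\ge0$,
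$$
\mathcal R=\frac{2r}{(\lambda-2q)(\lambda-2\bar q)}=O(\Delta).
$$
Thus $\|\mathcal T\|<1$ for $\tau\ge1$ and small $\Delta$, and the state is stable. ∎
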